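# Edgeworth Expansion and Second-Order Resampling for the Quasi-Likelihood Estimator in Weakly Dependent Time Series, without a Non-Lattice Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop the second-order theory of the studentized quasi-likelihood estimator in time series models that specify only a conditional mean. No density, Cramér, non-lattice or Markov condition is imposed, so count and binary responses are covered. First, we extend Esseen's theorem, lattice case included, to nonlinear statistics of processes with geometrically decaying functional dependence. This identifies the $n^{-1/2}$ term of the law of the estimator and gives a necessary and sufficient condition for the classical Edgeworth expansion. For the slope of the Poisson INARCH(1) model, that expansion holds exactly when one of the two parameters is irrational. Second, we show that the perturbation bootstrap misses a location shift caused by serial dependence, and we correct it. With $B=o(n)$ resamples, the corrected one-sided intervals have coverage error $o(n^{-1/2})$, uniformly over models and directions. The restriction on $B$ is sharp: when the classical expansion fails, drawing a number of resamples proportional to $n$, or larger, destroys second-order accuracy.

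## 1 Introduction

Many autoregressions for counts, binary outcomes and proportions have a conditional mean of the form

$$\mathbb E[Y_t\mid\mathcal F_{t-1}]=g(\theta_0^\top Z_{t-1}),\qquad Z_{t-1}=(1,Y_{t-1},\dots,Y_{t-p},X_{t-1}^\top)^\top\in\mathbb R^d. \tag{1}$$

Here $g$ is a known link, $X_t$ is a covariate and $\mathcal F_t$ is the observed history. Leaving the conditional law unspecified, Debaly and Zotsa-Ngoufack (2026) proved that the sandwich-studentized quasi-likelihood estimator is Gaussian up to an error $O(\log n/\sqrt n)$. They present this bound as a first step towards a second-order theory of resampling, in particular of the perturbation bootstrap, and they leave that theory open. They also name the obstacle: discrete responses may give the score a lattice structure.

For independent sums this obstacle is well understood. Esseen (1945) showed that the one-term Edgeworth expansion holds for non-lattice summands, and that a sawtooth term must be added otherwise. Götze and van Zwet (2006) found a damped version of that term for a self-normalized sum of three-valued variables. The bootstrap does not reproduce the sawtooth (Singh, 1981). The usual remedy is to add noise to the statistic (Lahiri, 1993; Das and Das, 2025).

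Under dependence, the expansion of Götze and Hipp (1983) and the block bootstrap theory of Götze and Künsch (1996) require a conditional Cramér condition. Spectral methods replace it by non-arithmeticity, but need a Markov operator with a spectral gap (Guivarc'h and Hardy, 1988; Hervé and Pène, 2010; and Ferré, 2015, for M-estimators). Expansions against smooth test functions need no such conditions (Mykland, 1992), but do not give distribution functions. Under functional dependence, Jirak (2016) obtained the optimal Berry–Esseen rate for sums. The closest result to ours is that of Jirak, Wu and Zhao (2021). They reduce the validity of the expansion for sums to the size of a Fourier integral, which then has to be bounded.

Our contributions are as follows.

(i) *Esseen's theorem under functional dependence.* We identify the $n^{-1/2}$ term for every statistic with a quadratic stochastic expansion (Theorem 1), and in particular for the studentized estimator (Theorem 2). The arithmetic is governed by one random variable: the total change in the sum when one innovation is resampled. The classical expansion holds if and only if the partial sums of the influence function become uniformly distributed modulo every positive number (Corollary 1).

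(ii) *The error of the perturbation bootstrap.* This bootstrap recovers the Edgeworth polynomial up to an explicit constant $\Delta$, which is generally not zero. Subtracting an estimate of $\Delta/\sqrt n$ repairs it (Theorem 3).

(iii) *Second-order accurate intervals for the whole class.* With $B=o(n)$ resamples, Monte Carlo variation averages out the lattice term. The coverage error is then $o(n^{-1/2})$ uniformly, with no added noise and no arithmetic condition to check. This fails when $B/n$ has a positive limit (Theorem 4). Hall (1986) and He, Lam and Yan (2026) show that few resamples can preserve higher-order accuracy when an Edgeworth expansion is available. Here, limiting their number produces an accuracy that the ideal bootstrap lacks.

The proofs borrow the differential equation method of Tikhomirov (1980), and conditioning on innovations as in Jirak (2016). Lemma 1 is a measurable analogue of the coboundary alternative familiar from the spectral theory.

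Section 2 defines the statistics. Section 3 states the results, Section 4 works out three models, and Section 5 concludes. The proofs are in the supplementary material.

## 2 Models and estimators

### 2.1 The studentized estimator

Let $e_t=Y_t-g(\theta_0^\top Z_{t-1})$, and set

$$A=\mathbb E[g'(\theta_0^\top Z_0)Z_0Z_0^\top],\qquad L=\mathbb E[e_1^2Z_0Z_0^\top].$$

The estimator $\hat\theta$ solves $\sum_{t=1}^n\{Y_t-g(\theta^\top Z_{t-1})\}Z_{t-1}=0$. A hat on any other quantity means that $\theta_0$ is replaced by $\hat\theta$ and expectations by sample means. For a direction $u\ne0$, the studentized estimator is

$$T_n=\frac{\sqrt n\,u^\top(\hat\theta-\theta_0)}{\hat\sigma},\qquad \sigma^2=u^\top A^{-1}LA^{-1}u. \tag{2}$$

Statistics are set to zero when they are undefined.

Put $a=A^{-1}u/\sigma$, $b=A^{-1}La$ and $M=\mathbb E[g''(\theta_0^\top Z_0)(a^\top Z_0)Z_0Z_0^\top]$. Define

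$$\xi_t=e_t\,a^\top Z_{t-1},\qquad \zeta_t=e_tA^{-1}Z_{t-1}-b\,\xi_t,\qquad N_t=g'(\theta_0^\top Z_{t-1})(a^\top Z_{t-1})Z_{t-1}-Aa. \tag{3}$$

Thus $\xi_t$ is the standardized influence function, with $\mathbb E\xi_t^2=1$ and $\mathbb E\xi_t\zeta_t=0$. The expansion will involve

$$q_0(x)=\frac{2x^2+1}{6}\,\mathbb E\xi_0^3+\frac12\mathbb E[\zeta_0^\top M\zeta_0]-\frac{x^2}{2}\,b^\top Mb,\qquad \Delta=\sum_{j\ge1}\mathbb E\Big[\tfrac12\xi_0(\xi_j^2-1)+\zeta_0^\top N_j\Big].$$

### 2.2 The perturbation bootstrap

Let $w_1,\dots,w_n$ be i.i.d., bounded, non-lattice and independent of the data, with $\mathbb Ew_t=0$ and $\mathbb Ew_t^2=\mathbb Ew_t^3=1$. For example, $(w_t+1)/4$ may have the $\mathrm{Beta}(1/2,3/2)$ law.

Following Das and Das (2025), add $\sum_tw_t\hat e_tZ_{t-1}$ to the estimating function. This amounts to fitting the model to

$$Y_t^*=g(\hat\theta^\top Z_{t-1})+w_t\hat e_t$$

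with the regressors $Z_{t-1}$ held fixed, as in the wild bootstrap (Liu, 1988). Let $T_n^*$ be the statistic (2) computed from $(Y_t^*,Z_{t-1})$ and centred at $\hat\theta$. We write $\mathbb P^*$ for probability given the data.

With $m=\lceil\log^2n\rceil$, the *corrected replicate* is

$$T_n^\dagger=T_n^*-\frac{\hat\Delta}{\sqrt n},\qquad \hat\Delta=\frac1n\sum_{j=1}^m\sum_{t=1}^{n-j}\Big[\tfrac12\hat\xi_t(\hat\xi_{t+j}^2-1)+\hat\zeta_t^\top\hat N_{t+j}\Big].$$

## 3 Large sample properties

Let $(\varepsilon_t)$ be i.i.d. and $\mathcal E_t=(\varepsilon_t,\varepsilon_{t-1},\dots)$. For a causal process $W_t=F(\mathcal E_t)$, let $\widetilde W_t$ be obtained by replacing $\varepsilon_0$ with an independent copy (Wu, 2005). We call the process *geometrically stable in $L^s$* if, for some $C<\infty$ and $\rho<1$,

$$\|W_0\|_s\le C\quad\text{and}\quad\|W_t-\widetilde W_t\|_s\le C\rho^t\quad(t\ge0).$$

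### 3.1 Esseen's theorem under functional dependence

This subsection does not use the model (1).

**Assumption 3.1.** The vector process $(W_t)$ is centred and geometrically stable in $L^s$ for some $s\in(3,4]$. Its long-run covariance matrix $\Sigma$, which may be singular, has $\Sigma_{11}=1$.

Write $\xi_t$ for the first coordinate of $W_t$, and $\iota$ for the first basis vector. Set

$$G_n=n^{-1/2}\sum_{t=1}^nW_t,\qquad G\sim N(0,\Sigma),\qquad\kappa=\sum_{j,l\in\mathbb Z}\mathbb E\,\xi_0\xi_j\xi_l.$$

Let $\mathbb E_x$ denote expectation given $\iota^\top G=x$. We consider statistics $T_n$ such that

$$\mathbb P\Big(\big|T_n-\iota^\top G_n-n^{-1/2}Q(G_n)\big|>\delta_n/\sqrt n\Big)\le\delta_n/\sqrt n \tag{4}$$

for a polynomial $Q$ of degree at most two and some $\delta_n\to0$. The formal Edgeworth polynomial is

$$q(x)=\kappa(1-x^2)/6-\mathbb E_xQ(G).$$

The arithmetic of the process is described by

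$$D=\sum_{t\ge0}(\xi_t-\widetilde\xi_t),\qquad\Lambda=\{\tau\in\mathbb R:\ e^{i\tau D}=1\text{ a.s.}\}.$$

**Lemma 1.** *Under Assumption 3.1, $\mathbb ED^2\ge1$. Hence either $\Lambda=\{0\}$, in which case we put $h=0$, or $\Lambda=(2\pi/h)\mathbb Z$ for some $h>0$. If $h>0$, there are a constant $c$ and a causal process $\chi_t=\chi(\mathcal E_t)$ such that*

$$\xi_t\equiv c+\chi_t-\chi_{t-1}\pmod h\quad\text{a.s.} \tag{5}$$

*Moreover, for each $\tau\in\Lambda$,*

$$\mathbb E\big|e^{i\tau\chi_t}-\mathbb E[e^{i\tau\chi_t}\mid\varepsilon_{t-l+1},\dots,\varepsilon_t]\big|=O(\rho^l).$$

When $h=0$ we put $c=0$ and $\chi_t=0$. The next lemma describes $f_n(v)=\mathbb Ee^{iv^\top G_n}$ at frequencies up to order $\sqrt n$ along $\iota$.

**Lemma 2.** *Suppose Assumption 3.1 holds and fix $K>0$. Let $\eta=(s-3)/40$, $\Lambda_K=\Lambda\cap[-K,K]$ and $\gamma_n(\tau)=e^{i\tau nc}|\mathbb Ee^{i\tau\chi_0}|^2$. Then, uniformly over the stated ranges:*

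- **(C0)** $\mathbb E\|G_n\|^2=O(1)$ *and* $\mathbb P(\|G_n\|>\log n)=O(n^{-1/2-\eta})$.
- **(C1)** $f_n(t\iota)=e^{-t^2/2}\{1+\kappa(it)^3/(6\sqrt n)\}+O(n^{-1/2-\eta})$ *for* $|t|\le n^{2\eta}$.
- **(C2)** $f_n(\tau\sqrt n\,\iota+v)=\gamma_n(\tau)e^{-v^\top\Sigma v/2}+O(n^{-1/4})$ *for* $\tau\in\Lambda_K$ *and* $\|v\|\le2n^{2\eta}$.
- **(C3)** $f_n(\tau\sqrt n\,\iota+v)=O(n^{-1})$ *for* $|\tau|\le K$, $\operatorname{dist}(\tau,\Lambda_K)\ge n^{2\eta-1/2}$ *and* $\|v\|\le n^\eta$.

*There is $K_0>0$, depending only on $(s,C,\rho)$, with $\Lambda_{K_0}=\{0\}$. For $K=K_0$ the constants depend only on $(s,C,\rho)$ and the dimension.*

Let $U$ be independent of everything else, with density proportional to $\{\sin(y/4)/y\}^4$. It is symmetric with finite variance, and its characteristic function $k$ vanishes outside $[-1,1]$. As usual, $\Phi$ and $\varphi$ denote the standard normal distribution function and density.

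**Lemma 3.** *Let $G_n$ be any random vectors satisfying (C0)–(C3) for some $\eta\in(0,1/40]$, some finite set $\Lambda_K\ni0$, and numbers $|\gamma_n(\tau)|\le1=\gamma_n(0)$. Suppose that $\Sigma_{11}=1$ and that (4) holds. Then, uniformly in $x$,*

$$\mathbb P\Big(T_n+\frac{U}{K\sqrt n}\le x\Big)=\Phi(x)+\frac{\varphi(x)}{\sqrt n}\Big\{q(x)+\sum_{\tau\in\Lambda_K\setminus\{0\}}\frac i\tau\,k(\tau/K)\gamma_n(\tau)e^{-i\tau x\sqrt n}\,\mathbb E_xe^{i\tau Q(G)}\Big\}+o(n^{-1/2}).$$

*Here $\kappa$, $\Sigma$ and $Q$ may vary with $n$ within bounded sets. The error bound depends only on these sets, on $K,\Lambda_K,\eta,(\delta_n)$, and on the constants in (C0)–(C3).*

To remove the noise $U$, we introduce an averaged sawtooth. If $h>0$, let $\psi$ be the $h$-periodic function equal to $h/2-y$ on $[0,h)$. Let $\chi,\chi'$ be independent copies of $\chi_0$, independent of $G$, and set

$$\Psi_x(y)=\mathbb E_x\,\psi\big(y-\chi+\chi'-Q(G)\big).$$

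If $h=0$, set $\Psi_x=0$.

**Theorem 1.** *Suppose Assumption 3.1 and (4) hold. Put*

$$E_n(x)=\sqrt n\,\{\mathbb P(T_n\le x)-\Phi(x)\}-\varphi(x)q(x).$$

*For every $\delta>0$ there is $n_0$ such that, for all $n\ge n_0$ and all $x\in\mathbb R$,*

$$\varphi(x)\Psi_x(x\sqrt n-nc-\delta)-\delta\ \le\ E_n(x)\ \le\ \varphi(x)\Psi_x(x\sqrt n-nc+\delta)+\delta.$$

The shifts by $\pm\delta$ matter only at jumps of $\Psi_x$. There are no jumps if, for instance, $Q(G)$ is not constant given $\iota^\top G=x$. At such $x$ the theorem reads

$$\mathbb P(T_n\le x)=\Phi(x)+n^{-1/2}\varphi(x)\{q(x)+\Psi_x(x\sqrt n-nc)\}+o(n^{-1/2}).$$

So Esseen's sawtooth is blurred in two ways: by the two ends of the sample, through $\chi$ and $\chi'$, and by the nonlinear part of the statistic.

**Corollary 1.** *In the setting of Theorem 1, the classical expansion $\sup_x|E_n(x)|\to0$ holds if and only if*

$$\mathbb E\exp\Big(i\tau\sum_{t=1}^n\xi_t\Big)\longrightarrow0\quad\text{for every }\tau\ne0. \tag{E}$$

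*Condition (E) holds if and only if $h=0$ or $\chi_0$ is uniform modulo $h$. If it fails, then $\liminf_nE_n(x)<0<\limsup_nE_n(x)$ for every $x\ne0$.*

Condition (E) asks for no rate of convergence and does not involve $Q$. A quadratic term can therefore damp the oscillation but cannot remove it.

### 3.2 Expansion for the estimator

**Assumption 3.2.** The process $(Y_t,X_t)$ satisfies (1), is geometrically stable in $L^1$, and has finite moments of order 13. The matrices $A$ and $L$ are positive definite.

**Assumption 3.3.** The link $g$ is of class $\mathcal C^2$ with $g'>0$. Both $g'$ and $g''$ are bounded, and $g''$ is Lipschitz.

Assumption 3.2 follows from the hypotheses of Theorem 2 of Debaly and Zotsa-Ngoufack (2026), which require at least 13.5 moments. Assumption 3.3 asks for one more derivative than they do. It holds for the identity, softplus, logistic and probit links.

**Theorem 2.** *Under Assumptions 3.2 and 3.3, the process $W_t=(\xi_t,\zeta_t,\xi_t^2-1,N_t)$ satisfies Assumption 3.1, and the statistic (2) satisfies (4) with*

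$$Q(x_1,x_2,x_3,x_4)=-x_2^\top x_4-\tfrac12x_1x_3-\tfrac12x_2^\top Mx_2+\tfrac12(b^\top Mb)x_1^2. \tag{6}$$

*Theorem 1 and Corollary 1 therefore apply to the studentized estimator, with*

$$q(x)=q_0(x)+\Delta.$$

The lagged moments cancel from the coefficient of $x^2$ and survive only in the constant $\Delta$. This is why a scalar correction of the bootstrap is enough.

### 3.3 Resampling

A *regular class* is a family of models with the same $g$ and $d$, satisfying Assumptions 3.2 and 3.3 with common constants $C$ and $\rho$. We also require that $\|\theta_0\|$, $\|A^{-1}\|$, $\|L^{-1}\|$ and the moments of order 20 of $(Y_0,X_0)$ be bounded over the family. A single such model is a regular class.

**Theorem 3.** *For each regular class there is a sequence $\delta_n\to0$ such that, for every model in the class and every $u$, with probability at least $1-\delta_n/\sqrt n$,*

$$\sup_x\big|\mathbb P^*(T_n^*\le x)-\Phi(x)-n^{-1/2}\varphi(x)q_0(x)\big|\le\delta_n/\sqrt n,$$

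$$\sup_x\big|\mathbb P^*(T_n^\dagger\le x)-\Phi(x)-n^{-1/2}\varphi(x)q(x)\big|\le\delta_n/\sqrt n. \tag{7}$$

Combined with Corollary 1, this settles second-order correctness in the usual sense of a Kolmogorov error $o_{\mathbb P}(n^{-1/2})$. The uncorrected bootstrap has this property exactly when (E) holds and $\Delta=0$. The corrected one has it exactly when (E) holds.

Confidence intervals can do without (E). Fix $\alpha\in(0,1)$, and let $B=B_n$ be such that $j=(1-\alpha)(B+1)$ is an integer. Let $T^\dagger_{(j)}$ be the $j$-th smallest of $B$ conditionally independent corrected replicates. Denote by $\Pi_n$ the probability that

$$\big[\,u^\top\hat\theta-n^{-1/2}\hat\sigma\,T^\dagger_{(j)},\ \infty\big)$$

contains $u^\top\theta_0$.

**Theorem 4.** *Consider a regular class.*

*(a) If $B=o(n)$, then $\Pi_n=1-\alpha+o(n^{-1/2})$, uniformly over the class and over $u$.*

*(b) For a model and direction satisfying (E), $\Pi_n=1-\alpha+o(n^{-1/2})$ for every sequence $B_n$.*

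*(c) Suppose that (E) fails, $\alpha\ne1/2$ and $B/n\to\beta\in(0,\infty]$. Then*

$$\liminf_n\sqrt n\,(\Pi_n-1+\alpha)<0<\limsup_n\sqrt n\,(\Pi_n-1+\alpha).$$

Parts (a) and (b) extend to equal-tailed intervals by subtraction. If $B\to\infty$ and $B=o(n)$, the interval also agrees with the Wald interval to first order.

## 4 Illustrations

In any one model, (E) fails for at most countably many directions. To see this, let $\mathbf D$ be defined like $D$, with $e_tZ_{t-1}$ in place of $\xi_t$. By Lemma 1, the closed group $\{v:e^{iv^\top\mathbf D}=1\text{ a.s.}\}$ contains no line, so it is countable. If $h>0$, then $A^{-1}u$ is proportional to one of its nonzero elements.

The exceptional directions may nevertheless be the ones of interest. Below, $p=1$, there is no covariate, and $\theta_0=(\omega,\alpha_1)$.

### 4.1 The linear autoregression

Let $g$ be the identity, let the errors $e_t$ be i.i.d. with $|\alpha_1|<1$, and take $u=(0,1)$. Centring the lagged response changes neither $T_n$ nor $\Delta$. After centring, $\xi_t$ is proportional to $e_t(Y_{t-1}-\mathbb EY_0)$ and $\zeta_t=(e_t,0)$. For $j\ge1$,

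$$\mathbb E\,\xi_0\xi_j^2=2\alpha_1^{2j-1}\sqrt{1-\alpha_1^2},\qquad\mathbb E\,\zeta_0^\top N_j=\alpha_1^{j-1}\sqrt{1-\alpha_1^2}.$$

Summing gives

$$\Delta=\frac{1+2\alpha_1}{\sqrt{1-\alpha_1^2}}.$$

The uncorrected bootstrap thus fails to be second-order correct even at $\alpha_1=0$. Its error constant diverges as $\alpha_1\to1$.

### 4.2 The Poisson INARCH(1) model

Let $Y_t=\varepsilon_t(g(\omega+\alpha_1Y_{t-1}))$, where the $\varepsilon_t(\cdot)$ are independent unit-rate Poisson processes. If $g$ is 1-Lipschitz and $|\alpha_1|<1$, the recursion contracts in $L^1$ and its stationary solution has all moments.

Write $\xi_t=F(Y_{t-1},Y_t)$. For any integers $y,y'\ge0$, the event

$$\{Y_{-1}=0,\ Y_0=y,\ \widetilde Y_0=0,\ Y_1=\widetilde Y_1=y'\}$$

has positive probability. On it the two paths agree from time 1 on. Hence $D$ has an atom at

$$F(0,y)-F(0,0)+F(y,y')-F(0,y'). \tag{8}$$

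Now let $g$ be the identity, $\omega>0$, $0\le\alpha_1<1$ and $u=(0,1)$. Then $F$ is proportional to $(y'-\omega-\alpha_1y)\{y-\omega/(1-\alpha_1)\}$, and (8) is the same multiple of

$$yy'-\alpha_1y^2-2\omega y.$$

These numbers generate a group containing $1$, $\alpha_1+2\omega$ and $2\alpha_1$. So $h=0$ unless both parameters are rational. If both are rational, $\xi_t$ is lattice-valued and (E) fails. Therefore *the classical expansion for the slope holds if and only if $(\omega,\alpha_1)\notin\mathbb Q^2$.*

The exceptional parameters are dense, so the classical expansion is uniform on no open set. Theorem 4(a) holds uniformly on compact parameter sets.

### 4.3 The softplus model

In the same recursion take $g(x)=\log(1+e^x)$, $0<|\alpha_1|<1$ and any $u$. Write $a=(a_0,a_1)$. With $y'=0$ and $y$ large, (8) equals a polynomial in $y$ of degree at most two, minus

$$r(y)=(a_0+a_1y)\log\big(1+e^{-|\omega+\alpha_1y|}\big).$$

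Since $r(y+1)/r(y)\to e^{-|\alpha_1|}$, the third differences of (8) are eventually nonzero and tend to zero. They belong to the group generated by the atoms of $D$, so $h=0$. The classical expansion therefore holds at all these parameters and in every direction, although the data are discrete.

## 5 Concluding remarks

Two things separate the perturbation bootstrap from second-order accuracy in the class (1): a location shift and an arithmetic oscillation. The shift can be estimated. The oscillation disappears from the coverage probability when $B=o(n)$.

Theorem 1 uses no martingale structure, so it applies to other estimators once (4) is checked. We have treated scalar contrasts in fixed dimension under geometric decay. The weakest decay under which Corollary 1 remains true is not determined here.

## Supplementary material

We use four known facts about a centred causal process $(W_t)$. Write $\vartheta_j=\|W_j-\widetilde W_j\|_s$.

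- **(F1)** The approximation $W_t^{(l)}=\mathbb E[W_t\mid\varepsilon_{t-l+1},\dots,\varepsilon_t]$ satisfies $\|W_t-W_t^{(l)}\|_s\le\sum_{j\ge l}\vartheta_j$. This follows by revealing the earlier innovations one at a time.
- **(F2)** For $s>1$, $\|\sum_{t=1}^nW_t\|_s\le C_sn^{1/\min(s,2)}\sum_j\vartheta_j$ (Wu, 2007).
- **(F3)** If $W_t$ is scalar, $s\ge2$ and $\sum_j\vartheta_j<\infty$, its long-run variance is the second moment of $\sum_{j\ge0}(\mathbb E[W_j\mid\mathcal E_0]-\mathbb E[W_j\mid\mathcal E_{-1}])$ (Wu, 2007).
- **(F4)** Under geometric stability in $L^s$ with $s>2$, for $x\ge\sqrt n$,
$$\mathbb P\Big(\Big\|\sum_{t=1}^nW_t\Big\|\ge x\Big)\le C_1nx^{-s}+C_1e^{-x^2/(C_1n)},$$
where $C_1$ depends only on $(s,C,\rho)$ and the dimension (Liu, Xiao and Wu, 2013, Theorem 2). By the classical Fuk–Nagaev inequality, the same bound holds for independent centred summands with $\sum_t\mathbb E\|W_t\|^s\le Cn$.

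Constants may change from line to line, and $m=\lceil\log^2n\rceil$.

### Proof of Theorem 1

*Step 1 (smoothed law).* The Fourier series of $\psi$ is $\sum_{\tau\in\Lambda\setminus\{0\}}(i/\tau)e^{-i\tau y}$. The coefficient of $e^{-i\tau y}$ in $\Psi_x$ is therefore

$$\frac i\tau\,|\mathbb Ee^{i\tau\chi_0}|^2\,\mathbb E_xe^{i\tau Q(G)}. \tag{9}$$

The continuous function $y\mapsto\mathbb E\Psi_x(y-U/K)$ has these coefficients multiplied by $k(\tau/K)$, so it is a trigonometric polynomial.

Put $y_n=x\sqrt n-nc$ and $\Gamma(\lambda)=\lambda+\Psi_x(y_n+\lambda)$. The function $\Gamma$ is nondecreasing, because $y+\psi(y)$ is. For fixed $\lambda$ and $K$, apply Lemmas 2 and 3 to $T_n-\lambda/\sqrt n$, whose polynomial is $Q-\lambda$. Since $\mathbb EU=0$, we obtain, uniformly in $x$,

$$\sqrt n\Big\{\mathbb P\Big(T_n+\frac U{K\sqrt n}\le x+\frac\lambda{\sqrt n}\Big)-\Phi(x)\Big\}=\varphi(x)\{q(x)+\mathbb E\Gamma(\lambda-U/K)\}+o(1). \tag{10}$$

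*Step 2 (anti-concentration).* By Lemma 3, the distribution function of $T_n+U/(K_0\sqrt n)$ is within $O(n^{-1/2})$ of $\Phi$. Restricting to the independent event $|U|\le1$ gives

$$\sup_x\mathbb P(|T_n-x|\le y)\le C(y+n^{-1/2}),\qquad y\ge0. \tag{11}$$

*Step 3 (removing the noise).* Take $\lambda=\delta/2$ and put $\epsilon_K=\mathbb E[(1+|U|/K)\mathbf 1\{|U|>K\lambda\}]$. Then $\epsilon_K\to0$ as $K\to\infty$. Conditioning on $U$ and using (11),

$$\mathbb P(T_n\le x)\le\mathbb P\Big(T_n+\frac U{K\sqrt n}\le x+\frac\lambda{\sqrt n}\Big)+\frac{C\epsilon_K}{\sqrt n}.$$

Monotonicity of $\Gamma$ and the bound $|\Psi_x|\le h/2$ give $\mathbb E\Gamma(\lambda-U/K)\le\Gamma(\delta)+C\epsilon_K$. By (10),

$$E_n(x)\le\varphi(x)\Psi_x(y_n+\delta)+\varphi(x)\delta+C\epsilon_K+o(1).$$

As $\varphi<1/2$, choosing $K$ and then $n$ large proves the upper bound. The lower bound follows in the same way with $-\lambda$ in place of $\lambda$. $\square$

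### Proof of Corollary 1

By (C2) and (C3) with $v=0$, the modulus of $\mathbb E\exp(i\tau\sum_{t\le n}\xi_t)$ tends to $|\mathbb Ee^{i\tau\chi_0}|^2$ for $\tau\in\Lambda$, and to zero otherwise. This proves the second assertion. Under (E) we then have $\Psi_x=0$, and Theorem 1 gives the classical expansion.

Suppose (E) fails. The characteristic function of a quadratic polynomial in a Gaussian vector has no real zero, as diagonalization shows. So some coefficient (9) is nonzero. Since $\Psi_x$ has mean zero and bounded variation over a period, it takes both signs at continuity points.

It remains to show that $y_n=x\sqrt n-nc$ is equidistributed modulo $h$ when $x\ne0$. For $\tau\in\Lambda\setminus\{0\}$ we have $\sum_{n\le N}e^{i\tau y_n}=O(\sqrt N)$. This follows from summation by parts if $e^{i\tau c}\ne1$, and from comparison with an integral otherwise. Weyl's criterion applies. Theorem 1, along subsequences on which $y_n$ converges modulo $h$ to those continuity points, finishes the proof. $\square$

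### Proof of Theorem 2

We first record a deterministic expansion, which will also serve for the bootstrap. A bar denotes an average over $t\le n$, and $r_n=\log n/\sqrt n$.

**Lemma 4.** *Suppose Assumption 3.3 holds. Let $(y_t,z_t)$ be arbitrary data and $\theta$ a point. Put $e_t=y_t-g(\theta^\top z_t)$, and evaluate $g',g''$ at $\theta^\top z_t$. Let $A,L$ be positive definite matrices and $J$ a symmetric 3-tensor, with $A,L,J,A^{-1},L^{-1}$ bounded. Suppose that*

$$\overline{ez},\qquad\overline{g'zz^\top}-A,\qquad\overline{e^2zz^\top}-L,\qquad\overline{g''z^{\otimes3}}-J,\qquad\overline{eg'z^{\otimes3}} \tag{12}$$

*have norm at most $r_n$, and that $\overline{(1+|e|)\|z\|^4}\le n^{1/4}$. Then for large $n$ the estimating equation has a unique root $\hat\theta$, and $\hat\theta-\theta$, $\hat A-A$, $\hat L-L$ are $O(r_n)$. The statistic (2), centred at $\theta$, equals*

$$\iota^\top G_n+n^{-1/2}Q(G_n)+O(n^{-3/4}\log^3n),$$

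*where $G_n=\sqrt n\,\overline W$ and $Q$ are formed as in (3) and (6), with $M=J[a]$.*

*Step 1 (stability).* Let $V_t=(Y_t,Z_{t-1})$, so that $\|V_t\|\ge1$, and suppose $\mathbb E\|V_0\|^\mu<\infty$. Let $F$ satisfy

$$\|F(v)\|\le C\|v\|^j,\qquad\|F(v)-F(v')\|\le C(\|v\|+\|v'\|)^l\|v-v'\|.$$

Then $F(V_t)$ is geometrically stable in $L^s$ for every $1\le s<\mu/j$. Indeed, by Markov's inequality, the bounds $\|V_t-\widetilde V_t\|\le\rho^{t/2}$ and $(\|V_t\|+\|\widetilde V_t\|)^l\le\rho^{-t/4}$ hold outside an event of geometrically small probability. On that event, apply Hölder's inequality with the $L^{\mu/j}$ norm.

With $\mu=13$ and $j=4$, this shows that $W_t$ and the summands in (12) are geometrically stable in $L^{3.2}$. As $\xi_t$ is a martingale difference of variance one, Assumption 3.1 holds.

*Step 2 (stochastic expansion).* Take $\theta=\theta_0$ and $J=\mathbb E[g''(\theta_0^\top Z_0)Z_0^{\otimes3}]$. By (F4), the bounds on (12) fail with probability $O(n^{-0.6})$. By Markov's inequality with exponent $13/5$, the last hypothesis of Lemma 4 fails with probability $O(n^{-0.65})$. So (4) holds with $\delta_n=Cn^{-0.1}$. The constant is uniform over a regular class and over $u$, since $a^\top La=1$.

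*Step 3 (the polynomial).* Write $G=(H_1,H_2,H_3,H_4)$, $\mu_3=\mathbb E\xi_0^3$ and $\ell=\sum_{j\ge1}\mathbb E\xi_0\xi_j^2$. The sequences $\xi_t$ and $\zeta_t$ are martingale differences, and $N_t$ is predictable. Hence

$$\kappa=\mu_3+3\ell,\qquad\mathbb EH_1H_3=\mu_3+\ell,\qquad\mathbb EH_1H_2=0,$$

$$\mathbb EH_2H_2^\top=\mathbb E\zeta_0\zeta_0^\top,\qquad\mathbb EH_2^\top H_4=\sum_{j\ge1}\mathbb E\zeta_0^\top N_j.$$

In particular $H_2$ is independent of $H_1$, and

$$q(x)=\frac{(\mu_3+3\ell)(1-x^2)}6+\frac{(\mu_3+\ell)x^2}2+\sum_{j\ge1}\mathbb E\zeta_0^\top N_j+\frac12\mathbb E[\zeta_0^\top M\zeta_0]-\frac{x^2}2b^\top Mb.$$

This equals $q_0(x)+\Delta$. $\square$

### Proof of Theorem 3

All bounds in this proof are uniform over the class and over $u$.

*Step 1 (good event).* We show that, with probability $1-o(n^{-1/2})$, the hypotheses of Lemma 4 hold and

$$\overline{\|V\|^{13}}\le C,\qquad|\hat\Delta-\Delta|+\big|\overline{\hat\xi^3}-\mathbb E\xi_0^3\big|+\|\hat M-M\|\le Cn^{-1/8}. \tag{13}$$

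The hypotheses of Lemma 4 were treated above. The process $\|V_t\|^{13}$ is geometrically stable in $L^{1.53}$, as $1.53<20/13$. By (F2) and Markov's inequality, the first bound in (13) fails with probability $O(n^{-0.53})$.

On these events, Lemma 4 gives

$$|\hat\xi_t-\xi_t|+\|\hat\zeta_t-\zeta_t\|\le Cr_n\|V_t\|^2,\qquad\|\hat N_t-N_t\|\le Cr_n\|V_t\|^3,\qquad\|\hat M-M\|\le Cr_n.$$

Removing the hats from the summands of $\hat\Delta$ and $\overline{\hat\xi^3}$ therefore costs $O(mr_n)$.

Each resulting summand is a product of a process geometrically stable in $L^6$ and one geometrically stable in $L^3$. By Hölder's inequality, its $L^2$ dependence coefficients have a sum bounded uniformly in the lag. By (F1) and (F2), both statistics are then within $O(m/\sqrt n)$ of their targets in $L^2$. Chebyshev's inequality completes (13).

From now on, fix data in this event.

*Step 2 (stochastic expansion).* Apply Lemma 4 to $(Y_t^*,Z_{t-1})$, with reference values $\hat\theta,\hat A,\hat L,\hat J$. The second and fourth quantities in (12) vanish. The other three are averages of independent centred terms bounded by $C\|V_t\|^4$. By (13) and (F4), they exceed $r_n$ with $\mathbb P^*$-probability $O(n^{-0.6})$. The last hypothesis of the lemma holds by (13).

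Since $\overline{\hat\xi^2}=1$ and $\overline{\hat N}=0$, the statistic $T_n^*$ satisfies (4) under $\mathbb P^*$, with polynomial $\hat Q$ and summands

$$W_t^*=\big(w_t\hat\xi_t,\ w_t\hat\zeta_t,\ (w_t^2-1)\hat\xi_t^2,\ 0\big).$$

*Step 3 (characteristic function).* We check (C0)–(C3) for any fixed $K$. Take $s=3.2$, $\Lambda_K=\{0\}$, $\kappa=\overline{\hat\xi^3}$, and let $\Sigma$ be the average conditional covariance of the $W_t^*$. Condition (C0) follows from (F4). Conditions (C1) and (C2) follow from Lemma 5 below with $l=1$.

For (C3), let $I=\{t:|\hat\xi_t|\ge1/2,\ \|V_t\|\le C_2\}$. For $C_2$ large, (13) shows that the indices outside $I$ contribute at most $1/2$ to $\overline{\hat\xi^2}=1$. So $|I|\ge n/C$.

Let $w_t'$ be an independent copy of $w_t$, with corresponding vector $W_t^{*\prime}$. The weights are non-lattice, and $|\hat\xi_t|\in[1/2,C]$ on $I$. Hence

$$\|1-e^{i\tau\hat\xi_t(w_t-w_t')}\|_2\ge|\tau|/C_K\qquad(t\in I,\ |\tau|\le K).$$

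Let $z=\tau\iota+v/\sqrt n$, with $\tau,v$ as in (C3). For $t\in I$ and large $n$, the triangle inequality gives

$$|\mathbb E^*e^{iz^\top W_t^*}|^2=1-\tfrac12\|1-e^{iz^\top(W_t^*-W_t^{*\prime})}\|_2^2\le1-n^{4\eta-1}/C_K.$$

The product over $I$ proves (C3).

*Step 4 (conclusion).* Lemma 3 now holds for every $K$, with no oscillating term. Steps 2 and 3 of the proof of Theorem 1 remove the noise, uniformly over the good data.

The polynomial is computed as in Step 3 of the proof of Theorem 2. Now $\kappa=\mathbb EH_1H_3=\overline{\hat\xi^3}$, $\mathbb EH_1H_2=0$ and $H_4=0$, so it equals $\hat q_0$. Its coefficients converge to those of $q_0$ by Lemma 4 and (13). This proves the first bound. Shifting by $\hat\Delta/\sqrt n$ gives (7). $\square$

### Proof of Theorem 4

Let $F_n=\Phi+n^{-1/2}\varphi q$, and let $F^\dagger$ be the conditional distribution function of $T_n^\dagger$. Let $\Upsilon\sim\mathrm{Beta}(j,B+1-j)$ be independent of the data, so that $\mathbb E\Upsilon=1-\alpha$. Put $H(y)=\mathbb P(\Upsilon>y)$ for $y\in\mathbb R$.

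*Step 1 (reduction to a test function).* Given the data, $T_n\le T^\dagger_{(j)}$ has probability $H(F^\dagger(T_n-))$. By (7),

$$\mathbb Ef_+(T_n)-o(n^{-1/2})\le\Pi_n\le\mathbb Ef_-(T_n)+o(n^{-1/2}),\qquad f_\pm=H(F_n\pm\delta_n/\sqrt n).$$

The derivative $F_n'$ is $\varphi$ times a polynomial of degree at most three. So $F_n$ has at most four intervals of monotonicity, and $f_\pm$ has total variation at most 4. By substitution,

$$\int f_\pm\,dF_n=\int_0^1H(y\pm\delta_n/\sqrt n)\,dy=1-\alpha+O(\delta_n/\sqrt n).$$

Integration by parts now gives $\mathbb Ef_\pm(S_n)=1-\alpha+o(n^{-1/2})$ for any $S_n$ whose distribution function is within $o(n^{-1/2})$ of $F_n$. Under (E) we may take $S_n=T_n$, which proves (b).

*Step 2 (part (a)).* By Lemmas 2 and 3, we may always take $S_n=T_n+U/(K_0\sqrt n)$, uniformly over the class and over $u$. The bound (11) is uniform as well. It remains to compare $\mathbb Ef_\pm(S_n)$ with $\mathbb Ef_\pm(T_n)$.

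The density of $\Upsilon$ is unimodal and, by Stirling's formula, at most $C_\alpha\sqrt B$. Hence $f_\pm'$ has a right-continuous version with total variation $O(\sqrt B)$. For real $y$, (11) gives

$$\mathbb E|f_\pm(T_n+y)-f_\pm(T_n)-yf_\pm'(T_n)|\le|y|\int\mathbb P(|T_n-x|\le|y|)\,|df_\pm'|(x)\le C\sqrt B\,|y|\,(|y|+n^{-1/2}).$$

Put $y=U/(K_0\sqrt n)$ and average. The linear term has mean zero, so

$$\mathbb Ef_\pm(S_n)-\mathbb Ef_\pm(T_n)=O(\sqrt B/n).$$

This is $o(n^{-1/2})$ when $B=o(n)$.

*Step 3 (part (c)).* Let $z=\Phi^{-1}(1-\alpha)\ne0$ and $R_n=\sqrt n(\Upsilon-1+\alpha)/\varphi(z)$. The variables $R_n$ are bounded in $L^2$. They converge in law to a centred normal variable $R$ of variance $\alpha(1-\alpha)/\{\beta\varphi(z)^2\}$, with $R=0$ if $\beta=\infty$.

We may realize $T^\dagger_{(j)}$ as the $\Upsilon$-quantile of $F^\dagger$. By Hoeffding's inequality, $|\Upsilon-1+\alpha|\le n^{-2/5}$ with probability $1-o(n^{-1/2})$. Thus (7) and a Taylor expansion of $F_n$ at $z$ give

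$$T^\dagger_{(j)}=z+n^{-1/2}\{R_n-q(z)+o(1)\}$$

with probability $1-o(n^{-1/2})$, where the $o(1)$ has a deterministic bound.

Let $y$ be such that $\Psi_z$ is continuous at $y-q(z)$. As in the proof of Corollary 1, choose a subsequence along which $z\sqrt n-nc\to y$ modulo $h$. Apply Theorem 1 to $T_n-\lambda/\sqrt n$. Along the subsequence,

$$\sqrt n\{\mathbb P(T_n\le z+\lambda/\sqrt n)-\Phi(z)\}\longrightarrow\varphi(z)\{\lambda+q(z)+\Psi_z(y+\lambda)\}$$

at every continuity point $\lambda$ of the limit. The left side is monotone in $\lambda$ and bounded in modulus by $C(1+|\lambda|)$. Substituting $\lambda=R_n-q(z)\pm o(1)$ and using uniform integrability, we get

$$\sqrt n\,(\Pi_n-1+\alpha)\longrightarrow\varphi(z)\,\mathbb E\Psi_z(y-q(z)+R).$$

As a function of $y$, this limit has mean zero over a period. Its Fourier coefficients are nonzero multiples of (9), so they do not all vanish. It therefore takes both signs on sets of positive measure. $\square$

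### Proof of Lemma 1

The variable $\mathbb E[D\mid\mathcal E_0]$ is the one in (F3), so $\mathbb ED^2\ge\Sigma_{11}=1$. Thus $\Lambda$ is a proper closed subgroup of $\mathbb R$. Suppose $h>0$, and put $\tau=2\pi/h$.

We use the following consequence of the Efron–Stein inequality. If a bounded function of countably many independent variables is a.s. unchanged whenever one of them is resampled, then it is a.s. constant.

*Step 1 (comparing two pasts).* Write $\xi_t=F(\mathcal E_t)$. Let $\mathcal E,\mathcal E'$ each have the law of $\mathcal E_0$, with any joint law. Let $\varepsilon_1^\circ,\varepsilon_2^\circ,\dots$ be further innovations, independent of both, and define

$$R(\mathcal E,\mathcal E')=\sum_{t\ge1}\{F(\varepsilon_t^\circ,\dots,\varepsilon_1^\circ,\mathcal E)-F(\varepsilon_t^\circ,\dots,\varepsilon_1^\circ,\mathcal E')\}.$$

By (F1), the series converges absolutely a.s. Its $L^1$ norm is $O(\rho^l)$ if $\mathcal E$ and $\mathcal E'$ share their first $l$ coordinates.

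Resampling one $\varepsilon_j^\circ$ changes $R$ by a difference of two variables, each distributed as $D$. This leaves $e^{i\tau R}$ unchanged. Hence, almost surely,

$$e^{i\tau R(\mathcal E,\mathcal E')}=\varrho(\mathcal E,\mathcal E'),\qquad\text{where }\varrho(\mathbf e,\mathbf e')=\mathbb Ee^{i\tau R(\mathbf e,\mathbf e')}.$$

*Step 2 (construction of $\chi$).* For a third, independent past $\mathcal E''$, additivity of $R$ gives

$$\varrho(\mathcal E,\mathcal E')=\varrho(\mathcal E,\mathcal E'')/\varrho(\mathcal E',\mathcal E''),$$

and all three terms have modulus one. We need only countably many couplings: those that resample one coordinate, and those that resample all coordinates after the $l$-th. By Fubini's theorem, there is a fixed value $\mathbf e_*$ of $\mathcal E''$ for which these statements hold a.s. under each of them.

Define $\chi$ by $e^{-i\tau\chi(\mathbf e)}=\varrho(\mathbf e,\mathbf e_*)$. For these couplings,

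$$R(\mathcal E,\mathcal E')\equiv\chi(\mathcal E')-\chi(\mathcal E)\pmod h. \tag{14}$$

Together with the $L^1$ bound of Step 1, this gives the last assertion of the lemma.

*Step 3 (the coboundary equation).* Resample one $\varepsilon_j$ with $j\le1$, and mark the resulting variables with a prime. Use the actual later innovations as the $\varepsilon^\circ$.

If $j\le0$, then $R(\mathcal E_0,\mathcal E_0')=\xi_1-\xi_1'+R(\mathcal E_1,\mathcal E_1')$. If $j=1$, the left side is zero and the right side is distributed as $D$, so the identity still holds modulo $h$.

By (14), $\xi_1-\chi_1+\chi_0$ is unchanged modulo $h$ in both cases. It is therefore a.s. constant modulo $h$, which is (5). $\square$

### Proof of Lemma 2

We need one estimate for finitely dependent sums.

**Lemma 5.** *Let $x_1,\dots,x_n$ be centred real random variables, such that subfamilies whose index sets are more than $l\ge1$ apart are independent. Put $S=\sum_tx_t$. For $s\in[3,4]$ and real $z$,*

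$$\Big|\mathbb Ee^{izS}-\exp\Big(-\frac{z^2}2\mathbb ES^2-\frac{iz^3}6\mathbb ES^3\Big)\Big|\le Cl^3|z|^s\sum_t\mathbb E|x_t|^s.$$

Condition (C0) follows from (F2) and (F4). By (F1), replacing $W_t$ with $W_t^{(m)}$ changes the sum by $O(n\rho^m)$ in $L^s$. This is smaller than any power of $n$, so we make this replacement freely.

*Step 1 (frequencies near zero).* Let $x_t$ be a unit projection of $W_t$. Applying (F1) across the larger gap gives

$$|\mathbb Ex_0x_j|\le C\rho^j,\qquad|\mathbb Ex_0x_jx_l|\le C\rho^{\max(j,l-j)}\qquad(0\le j\le l).$$

So the second and third moments of $\sum_{t\le n}x_t$ equal $n$ times their long-run values, up to $O(1)$.

Apply Lemma 5 with $l=m$ and $z=\|v\|/\sqrt n$. For $\|v\|\le2n^{2\eta}$, its error is $O(m^3n^{8\eta}n^{-1/2-20\eta})$. This gives (C1). The cubic term in the exponent is $O(n^{6\eta-1/2})$, so it also gives (C2) at $\tau=0$.

*Step 2 (frequencies near $\Lambda$).* For $\tau\in\Lambda$, equation (5) gives

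$$f_n(\tau\sqrt n\,\iota+v)=e^{i\tau nc}\,\mathbb E\big[e^{-i\tau\chi_0}\,e^{iv^\top G_n}\,e^{i\tau\chi_n}\big].$$

Replace $G_n$ by $n^{-1/2}\sum_{t=m}^{n-m}W_t^{(m)}$, and replace $e^{i\tau\chi_n}$ by its conditional mean given $\varepsilon_{n-m+1},\dots,\varepsilon_n$. By Lemma 1, the cost is $O(mn^{2\eta-1/2})$. The three factors are now independent, and the mean of the middle one is $f_n(v)+O(mn^{2\eta-1/2})$. Step 1 yields (C2).

*Step 3 (all other frequencies).* Call $2m,4m,\dots,2Nm$ the *sites*, where $N=\lfloor n/(2m)\rfloor-1$. The innovation at site $j$ enters only the block $\sum_{t=j}^{j+m-1}W_t^{(m)}$. Different blocks depend on disjoint sets of innovations.

Condition on all innovations except those at the sites. The conditional characteristic function of the sum factorizes, and the moduli of its $N$ factors are i.i.d. The mean square of each is the characteristic function of the change in one block when its site is resampled. That change is within $O(m\rho^m)$ in $L^1$ of a copy of $\mathbf D=\sum_{t\ge0}(W_t-\widetilde W_t)$. By the Cauchy–Schwarz inequality, for bounded $z$,

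$$|f_n(\sqrt n\,z)|\le\Big(1-\tfrac12\|1-e^{iz^\top\mathbf D}\|_2^2+Cm\rho^m\Big)^{N/2}+Cn\rho^m. \tag{15}$$

Since $\mathbb ED^2\ge1$, we have $\|1-e^{i\tau D}\|_2^2\ge\tau^2-|\tau|^3\mathbb E|D|^3/3$. This is at least $\tau^2/4$ on an interval $[-K_0,K_0]$ depending only on $(s,C,\rho)$. The function $\tau\mapsto\|1-e^{i\tau D}\|_2$ is continuous, is invariant under translation by $\Lambda$, and vanishes only on $\Lambda$. By compactness,

$$\|1-e^{i\tau D}\|_2\ge\operatorname{dist}(\tau,\Lambda_K)/C_K\qquad(|\tau|\le K),$$

with $C_{K_0}=2$. For $z=\tau\iota+v/\sqrt n$, with $\tau,v$ as in (C3), it follows that

$$\|1-e^{iz^\top\mathbf D}\|_2\ge n^{2\eta-1/2}/C_K-Cn^{\eta-1/2}.$$

For large $n$, the right side of (15) is thus at most $\exp\{-n^{4\eta}/(Cm)\}+Cn\rho^m$. This proves (C3). For $K=K_0$, Step 2 is not needed, which gives the stated uniformity. $\square$

### Proof of Lemma 3

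The claimed approximation is Lipschitz in $x$, uniformly in $n$. By (4), we may therefore assume $T_n=\iota^\top G_n+n^{-1/2}Q(G_n)$. Write $\phi_n(t)=\mathbb Ee^{itT_n}$. Fourier inversion gives

$$\mathbb P\Big(T_n+\frac U{K\sqrt n}\le x\Big)-\Phi(x)=\frac1{2\pi}\int e^{-itx}\,\frac it\Big\{\phi_n(t)\,k\Big(\frac t{K\sqrt n}\Big)-e^{-t^2/2}\Big\}dt. \tag{16}$$

The range $|t|>K\sqrt n$ is negligible. The range $|t|<1/n$ contributes $O(1/n)$, since $\mathbb E|T_n|=O(1)$. On the rest, an error $O(n^{-1/2-\eta})$ in $\phi_n$ contributes $O(n^{-1/2-\eta}\log n)$.

*Step 1 (linearization).* Let $\nu$ be a smooth, compactly supported function with values in $[0,1]$, equal to one on the unit ball. By (C0), inserting $\nu(G_n/\log n)$ in the expectation of a bounded variable costs $O(n^{-1/2-\eta})$.

Let $F(y)$ be either $\nu(y/\log n)Q(y)$, or $\nu(y/\log n)e^{i\tau Q(y)}$ with $|\tau|\le K$. Write $F(y)=\int\check F(v)e^{iv^\top y}dv$. Integration by parts gives

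$$|\check F(v)|\le C_j(\log n)^{C_j}(1+\|v\|)^{-j}\qquad\text{for every }j.$$

Hence $\int|\check F|$ is at most a power of $\log n$, and

$$\mathbb E\big[e^{it\iota^\top G_n}F(G_n)\big]=\int_{\|v\|\le n^\eta}\check F(v)f_n(t\iota+v)\,dv+O(n^{-1}). \tag{17}$$

The same identity holds for $G$.

*Step 2 (away from $\sqrt n\Lambda_K$).* Suppose $\operatorname{dist}(t,\sqrt n\Lambda_K)\ge n^{2\eta}$. Then (17) with $\tau=t/\sqrt n$, together with (C3), gives $\phi_n(t)=O(n^{-1/2-\eta})$. This range is negligible in (16).

*Step 3 (near zero).* Let $|t|\le n^{2\eta}$. On the support of the cutoff,

$$e^{itQ/\sqrt n}-1=itQ/\sqrt n+O(t^2n^{-1}\log^4n).$$

By (C1), (17) and (C2) at zero,

$$\phi_n(t)=e^{-t^2/2}\Big(1+\frac{\kappa(it)^3}{6\sqrt n}\Big)+\frac{it}{\sqrt n}\mathbb E\big[e^{it\iota^\top G}Q(G)\big]+O(n^{-1/2-\eta}).$$

Also $k(t/(K\sqrt n))=1+O(t^2/n)$. This range contributes $n^{-1/2}\varphi(x)q(x)+o(n^{-1/2})$ to (16).

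*Step 4 (near a nonzero point).* Let $t=\tau\sqrt n+t'$, with $\tau\in\Lambda_K\setminus\{0\}$, $|t'|\le n^{2\eta}$ and $|t|\le K\sqrt n$. By (17) and (C2),

$$\phi_n(t)=\gamma_n(\tau)\,\mathbb Ee^{it'\iota^\top G+i\tau Q(G)}+O(n^{-1/5}).$$

The error contributes $O(n^{2\eta-7/10})=o(n^{-1/2})$ to (16). As a function of $t'$, the expectation is the Fourier transform of the Schwartz function $x\mapsto\varphi(x)\mathbb E_xe^{i\tau Q(G)}$. Since $k$ is Lipschitz,

$$t^{-1}k\Big(\frac t{K\sqrt n}\Big)=\frac{k(\tau/K)}{\tau\sqrt n}+O(|t'|/n)\qquad(|t'|\le n^{2\eta}).$$

Integrating over $t'$ gives the term indexed by $\tau$ in the statement, up to $o(n^{-1/2})$. All bounds used only the quantities listed in the lemma. $\square$

### Proof of Lemma 4

Put $S=\overline{ez}$, $A_n=\overline{g'zz^\top}$ and $L_n=\overline{e^2zz^\top}$. For $\|v\|=O(r_n)$, the averaged estimating function at $\theta+v$ is

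$$S-A_nv-\tfrac12J[v,v]+O(n^{1/4}r_n^3).$$

It is minus the gradient of a strictly convex function, since $g'>0$ and $A_n$ is positive definite. Its inner product with $v$ is negative on the sphere $\|v\|=C'r_n$, for a large constant $C'$. So there is a unique root $v=\hat\theta-\theta$, and it lies inside that sphere.

We have $v=v_0+O(r_n^2)$, where $v_0=A^{-1}S=b\bar\xi+\bar\zeta$. Since $u/\sigma=Aa$ and $(A_n-A)a=\bar N$, multiplying the equation by $a^\top$ gives

$$u^\top v/\sigma=\bar\xi-\bar N^\top v_0-\tfrac12v_0^\top Mv_0+O(n^{1/4}r_n^3).$$

Taylor's formula also gives

$$\hat A=A_n+J[v_0]+O(n^{1/4}r_n^2),\qquad\hat L=L_n-2\,\overline{eg'z^{\otimes3}}[v]+O(n^{1/4}r_n^2)=L_n+O(n^{1/4}r_n^2).$$

Consequently

$$\sigma/\hat\sigma=1-\tfrac12(\overline{\xi^2}-1)+b^\top\bar N+b^\top Mv_0+O(n^{1/4}r_n^2).$$

Multiplying the two expansions and substituting $v_0=b\bar\xi+\bar\zeta$ yields $u^\top v/\hat\sigma=\bar\xi+Q(\overline W)+O(n^{1/4}r_n^3)$. $\square$

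### Proof of Lemma 5

Let $f(z)=\mathbb Ee^{izS}$. Fix $t$, and for $j=1,2,3$ let $S_j=\sum_{|r-t|\le jl}x_r$. Then:

- $x_t$ is independent of $S-S_1$;
- $(x_t,S_1)$ is independent of $S-S_2$;
- $(x_t,S_1,S_2)$ is independent of $S-S_3$.

Put $\mu_t=\sum_{|r-t|\le3l}\|x_r\|_s$ and $\epsilon_t=|z|^{s-1}\|x_t\|_s\mu_t^{s-1}$. We use that the Taylor remainder of $e^{iy}$ after degree $j$ is $O(|y|^{j+s-3})$. First,

$$\begin{aligned}\mathbb E[x_te^{izS}]&=\mathbb E\big[x_t(e^{izS_2}-e^{iz(S_2-S_1)})e^{iz(S-S_2)}\big]\\&=iz\,\mathbb E[x_tS_1]\,\mathbb Ee^{iz(S-S_2)}-\frac{z^2}2\mathbb E\big[x_tS_1(2S_2-S_1)e^{iz(S-S_2)}\big]+O(\epsilon_t).\end{aligned}$$

In the second term, replace $S-S_2$ by $S-S_3$, factorize, and replace $\mathbb Ee^{iz(S-S_3)}$ by $f(z)$. By Hölder's inequality, this costs $O(\epsilon_t)$. In the first term,

$$\mathbb Ee^{iz(S-S_2)}-f(z)=-iz\,\mathbb E[S_2e^{iz(S-S_3)}]+O(|z\mu_t|^{s-2}),$$

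and the expectation on the right vanishes.

Independence also gives $\mathbb Ex_tS_1=\mathbb Ex_tS$ and $\mathbb Ex_tS_1(2S_2-S_1)=\mathbb Ex_tS^2$. Summing over $t$ and applying Hölder's inequality to $\sum_t\epsilon_t$, we obtain

$$f'(z)=\Big(-z\,\mathbb ES^2-\frac{iz^2}2\mathbb ES^3\Big)f(z)+O\Big(l^3|z|^{s-1}\sum_t\mathbb E|x_t|^s\Big).$$

Integrate from $f(0)=1$. The propagator of this linear equation has modulus at most one when moving away from the origin, which proves the lemma. $\square$
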